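# Efficient identification of switched linear systems from generic data: the sample exponent is the number of modes, unless NP ⊆ RQP

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many data an efficient algorithm needs to identify a noise-free switched linear model with $n$ regressors and a fixed number $s$ of modes. The data are independent and identically distributed, and each mode has probability bounded below. The regressors are generic, in the sense that no nonzero form of degree $s$ vanishes on them with more than a small probability. Then $O(n)$ data determine the model, and the algebraic method computes it in polynomial time from $O(n^s)$ data. We prove that the exponent $s$ cannot be lowered. Unless NP has randomized quasi-polynomial time algorithms, for every $\varepsilon>0$, no polynomial or quasi-polynomial time method recovers even one parameter vector from $n^{s-\varepsilon}$ data on every such source. This remains true if the discrete state is disclosed with error rate $n^{-1+\varepsilon}$. For two and three modes, it remains true for data in general position. The hard systems have many inputs and a finite impulse response, and their mode is correlated with the input.

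*Key words:* switched linear systems; system identification; sparse optimization; sample complexity; computational complexity.

## 1 Introduction

We study the noise-free switched linear model

$$y(t)=\theta_{\lambda_t}^\top x(t),\qquad t=1,\dots,N. \tag{1}$$

Here $x(t)\in\mathbb R^n$ is the regressor, $y(t)$ is the output, $\lambda_t\in\{1,\dots,s\}$ is the unobserved discrete state, and $\theta_1,\dots,\theta_s$ are distinct parameter vectors (PVs). In a switched ARX system, $x(t)$ collects past inputs and outputs. The simplest case is $x(t)=u(t-1)$ with $n$ inputs, and our lower bounds already hold there.

### 1.1 The identification problem

The task is to compute the PVs from $\{x(t),y(t)\}_{t=1}^N$. Two classical answers exist, and their data requirements are far apart.

The sparse optimization approach of Bako [2] searches for a vector $\theta$ that fits as many data as possible. For regressors in general position, $sn$ data per mode make this search return a PV. The search is combinatorial, however, and its $\ell_1$ relaxation is proved exact in [2] only under a restrictive coherence condition.

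The algebraic method [14,21] fits the polynomial $\prod_i(y-\theta_i^\top x)$ by linear algebra. It runs in polynomial time for fixed $s$, but it needs of the order of $n^s$ data.

We ask whether some efficient method can achieve the data economy of the first approach under a genericity assumption alone, or can at least improve the exponent of the second.

### 1.2 Prior work

Conditions under which the data determine the model are given in [2,15]. Fitting two modes is NP-hard in the worst case [13,22]. These reductions produce $O(n)$ data and do not guarantee identifiability, so they leave open what happens with abundant generic data. Hardt and Moitra [10] obtained hardness of robust subspace recovery from the small set expansion hypothesis.

For standard Gaussian regressors that are independent of the mode, the problem can be solved in time quasi-polynomial [8], and even polynomial [6], in the number of modes. These algorithms depend on the Gaussian law.

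Gaps between the data needed by efficient and by unrestricted algorithms are known for some classification problems. They have been derived from average-case assumptions [7] and from NP-hardness [4].

Our proof passes through sparse vectors in real subspaces. Their constant-factor inapproximability is proved in [3]. Recent preprints treat unique shortest vectors and bounded distance decoding [12], and the approximation factors of lattice and code problems [17]. Proposition 8 below belongs to this family, and we claim no priority for the approximation factor it implies. We need an explicit description of all the sparse vectors, and we prove it in full.

### 1.3 Contributions of this paper

The main result, Theorem 7, applies to independent data from a generic source. It shows that the algebraic method has the best possible sample exponent for every fixed $s\ge2$, unless NP has randomized quasi-polynomial time algorithms. On the same sources, $O(n)$ data determine the model. The bound concerns all efficient algorithms, including convex relaxations and reweighting schemes with polynomially many steps.

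Two refinements follow under the same complexity assumption.

- For $s=2,3$, the bound holds for data in general position. For $s\ge4$, we obtain this stronger promise only up to $n^{3-\varepsilon}$ data.
- A guess of the discrete state with error rate $n^{-1+\varepsilon}$ does not help. With error rate $(\log n)/n$, linearly many data suffice.

### 1.4 Outline of this paper

Section 2 collects definitions and three lemmas. Section 3 states and proves the upper and lower bounds. Section 4 applies them to sparse optimization and to approximately known switching. Section 5 concludes.

## 2 Mathematical preliminaries

We write $\|v\|_0$ for the number of nonzero entries of $v$. We set $X=[x(1)\cdots x(N)]$, and $N_i$ denotes the number of times $t$ with $\lambda_t=i$. A *form* is a homogeneous polynomial.

**Definition 1 ([2]).** The genericity index $\nu_n(X)$ is the least $\nu$ such that any $\nu$ columns of $X$ span $\mathbb R^n$. The data are in *general position* if $\nu_n(X)=n$.

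**Definition 2.** A *source* is the law of a triple $(\lambda,x,y)$, with rational $x$ and $y$, such that $y=\theta_\lambda^\top x$. It is *$\eta$-generic* if every nonzero form of degree $s$ vanishes at $x$ with probability at most $\eta$. Data from the source are independent copies of the triple, with $\lambda$ hidden.

By taking the $s$-th power of a linear form, we see that each linear hyperplane has probability at most $\eta$.

Running time is measured in the bit length $\ell$ of the input, and *quasi-polynomial* means $2^{(\log\ell)^{O(1)}}$. RQP is the class of problems decided in randomized quasi-polynomial time with one-sided error. We use two standard results.

- **Schwartz–Zippel [18].** Let a nonzero polynomial of degree $d$ be evaluated at independent variables, each uniform on a set of size $L$. It vanishes with probability at most $d/L$.
- **Valiant–Vazirani [20].** There is a randomized polynomial-time map on 3-CNF formulas that keeps unsatisfiable formulas unsatisfiable. With inverse polynomial probability, it turns a satisfiable formula into one with exactly one solution.

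**Lemma 3.** *Take $N\ge d$ independent vectors of $\mathbb R^d$, each of which lies in any given linear hyperplane with probability at most $\eta$. The probability that some linear hyperplane contains $d+j$ of them is at most $(eN/d)^d(eN\eta/j)^j$.*

**PROOF.** The vectors in the hyperplane are spanned by fewer than $d$ of them. There are at most $(eN/d)^d$ choices for the indices of this spanning set. Given its vectors, $j$ of the others fall in their span with probability at most $\binom Nj\eta^j$. ∎

**Lemma 4.** *Let $U\subset\mathbb R^I$ be a subspace whose nonzero vectors have at least $R$ nonzero entries, and let $\epsilon_i\in U^*$ be the $i$-th coordinate. Let $F\subset I$ contain each index independently with probability $\pi$. Put*

$$\xi=\xi_F+\sum_{i\in F}g_i\epsilon_i ,$$

*where $\xi_F\in U^*$ depends only on $F$. The $g_i$ are independent of each other and of $F$, and each is uniform on a set of size $L$. Then every nonzero polynomial $P$ of degree at most $s$ on $U^*$ satisfies*

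$$\Pr[P(\xi)=0]\le s\,e^{-\pi R/s}+s/L .$$

**PROOF.** Let $r\ge1$ be the degree of $P$, the constant case being trivial. Let $B$ be the symmetric $r$-linear form of its leading part. We may realize $F$ so that it contains $r$ independent random sets $F^1,\dots,F^r$ of density $\pi/s$.

Suppose that $F^1,\dots,F^{l-1}$ have supplied indices with $B(\epsilon_{i_1},\dots,\epsilon_{i_{l-1}},\cdot,\dots,\cdot)\ne0$. Fix the last $r-l$ arguments so that the remaining linear function is nonzero. This function is evaluation at a nonzero vector of $U$. Except with probability $e^{-\pi R/s}$, the set $F^l$ meets the support of that vector and supplies $i_l$.

If all $r$ steps succeed, polarization shows that the leading part of $P$ is not identically zero on the span of $\{\epsilon_i\}_{i\in F}$. Then $P(\xi)$ is a nonzero polynomial in the $g_i$, and Schwartz–Zippel applies. ∎

The next lemma is a version of the expansion theorem of Kalev and Ta-Shma [11]. The proof follows their method.

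**Lemma 5.** *Let $D,k,h$ be positive integers, let $q>\max(D,h)$ be prime, and put $\Delta=Dkh$. Let $S\subset\mathbb F_q[z]$ be a set of polynomials of degree less than $D$, with $|S|\Delta<h^k$. There are sets $B(f)\subset\mathbb F_q$, for $f\in S$, each of size at most $\Delta$, with the following property. If $f\ne g$ belong to $S$ and $(z-\omega)^k$ divides $f-g$, then $\omega\in B(f)\cup B(g)$.*

**PROOF.** For $Q\in\mathbb F_q[Y_0,\dots,Y_{k-1}]$ of degree less than $h$ in each variable, write $Q[f]=Q(f,f',\dots,f^{(k-1)})$. This polynomial in $z$ has degree less than $\Delta$. By counting coefficients, some $Q_0\ne0$ satisfies $Q_0[f]=0$ for all $f\in S$.

Let $Q_{l+1}$ be the derivative of $Q_l$ with respect to the last variable that occurs in it. Since $q>h$, this chain ends at a nonzero constant. Let $l(f)\ge1$ be the first index with $Q_{l(f)}[f]\ne0$, and let $B(f)$ be the set of roots of that polynomial.

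Suppose that $f-g\neq 0$ vanishes to order $\kappa\ge k$ at a point $\omega\notin B(f)\cup B(g)$. Then $Q_l[f](\omega)=Q_l[g](\omega)$ for all $l$, so $l(f)=l(g)=:l$. Let $Y_r$ be the last variable of $Q_{l-1}$. Since $q>D$, the derivative $(f-g)^{(i)}$ has order exactly $\kappa-i\geq 1$ at $\omega$ for every $i<k$. Expanding gives

$$0=Q_{l-1}[f]-Q_{l-1}[g]=Q_l[g]\,(f-g)^{(r)}+\text{terms of order greater than }\kappa-r .$$

The first term on the right has order exactly $\kappa-r$, a contradiction. ∎

## 3 The number of data needed for efficient identification

### 3.1 The two bounds

The first theorem restates the arguments of [2] and [21] for generic sources.

**Theorem 6.** *Fix $s\ge2$ and $p_0>0$. There is a constant $C$ with the following property. Take any $\eta$-generic source with $\eta\le p_0/(48s)$ whose modes all have probability at least $p_0$. Then each statement below holds with probability at least $1-e^{-n}$.*

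*(a) If $N\ge Cn$, then $N_i\ge2s\,\nu_n(X)$ for all $i$. The set $\{\theta_1,\dots,\theta_s\}$ is then the only set of at most $s$ vectors that fits all the data.*

*(b) If $N\ge Cn^s$, the algebraic method computes all the PVs in polynomial time.*

**PROOF.** (a) For large $C$, Chernoff's bound gives $N_i\ge p_0N/2$. Lemma 3 with $j=\lceil p_0N/(8s)\rceil$ gives $\nu_n(X)\le n+j\le p_0N/(4s)$. If $s$ vectors fit all the data, one of them fits $\nu_n(X)$ data of mode $i$, and therefore equals $\theta_i$.

(b) Consider the space of forms of degree $s$ that vanish on the regressors of mode $i$ seen so far. Its initial dimension is at most $n^s$. While it is nonzero, each new datum lowers its dimension with probability at least $p_0-\eta\ge p_0/2$. For large $C$, all $s$ of these spaces are zero after $N$ data, with the stated probability.

A form $Q(y,x)$ of degree $s$ that vanishes on the data then satisfies $Q(\theta_i^\top x,x)\equiv0$ for every $i$. It is therefore proportional to $\prod_i(y-\theta_i^\top x)$, which can be computed by linear algebra. At a datum of mode $i$, the gradient of this product is $(1,-\theta_i)$ multiplied by $\prod_{j\ne i}(\theta_i-\theta_j)^\top x$. This factor is a nonzero form of degree $s-1$, so it is nonzero at some datum of mode $i$. ∎

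In the main result we also allow the algorithm a *hint* $\hat\lambda_t$ for each discrete state. The tuples $(\hat\lambda_t,\lambda_t,x(t),y(t))$ are independent and identically distributed.

**Theorem 7.** *Fix $s\ge2$, $\varepsilon\in(0,1)$, and positive rationals $p_1,\dots,p_s$ with sum $1$. Consider the sources with hints such that:*

1. *the source is $n^{-2+\varepsilon}$-generic;*
2. *$\Pr[\hat\lambda=i]=p_i$ for all $i$, and $\Pr[\hat\lambda\ne\lambda]\le n^{-1+\varepsilon}$;*
3. *the PVs belong to $\{0,1\}^n$, and the data have bit length polynomial in $n$.*

*Suppose that a randomized quasi-polynomial time algorithm receives $\lfloor n^{s-\varepsilon}\rfloor$ data with their hints. Suppose that, for all large $n$ and every such source, it returns with probability at least $1/2$ a vector $\hat\theta$ with $\min_i\|\hat\theta-\theta_i\|_\infty<1/2$. Then $\mathrm{NP}\subseteq\mathrm{RQP}$.*

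*For $s=2$, it suffices that the algorithm succeed on the sources that are moreover $\exp(-n^{a})$-generic, for some $a=a(\varepsilon)>0$, and for which no datum fits both modes.*

For large $n$ these sources satisfy the hypotheses of Theorem 6 with $p_0=\min_i p_i/2$. The exponent $s$ in Theorem 6(b) is therefore optimal unless NP ⊆ RQP.

The proof has two steps. We first encode a formula by a subspace that has essentially one sparse vector. We then produce data whose PVs reveal that vector, without knowing the vector ourselves.

### 3.2 Encoding a formula by sparse vectors

**Proposition 8.** *Fix $\delta>0$. Given a 3-CNF formula with at most $m$ variables and $m$ clauses, $m$ large, one can compute in time $m^{O(\log m)}$ the following objects:*

- *an integer $M\ge m$ with $M=m^{O(\log m)}$;*
- *a rational subspace $W\subset\mathbb R^I$ with $|I|\le M$;*
- *a rational linear functional $\sigma$ on $W$.*

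*They satisfy:*

*(i) Each solution $f$ of the formula gives a vector $c^f\in W\cap\{0,1\}^I$ with $\sigma(c^f)=1$ and $\|c^f\|_0\le M^\delta$.*

*(ii) Every $v\in W$ with $\|v\|_0\le M^{1-\delta}$ is a linear combination of the vectors $c^f$.*

As in [1], the vector $c^f$ consists of indicator tables linked by linear consistency equations. Here each table records a high-order derivative of a polynomial that represents $f$. We describe the construction and prove two lemmas before proving the proposition.

**Parameters.** Let $r\ge2$ be a constant to be chosen, and let $\varrho=\lceil\log_2m\rceil$. Put

$$H=2\varrho,\quad k=rH,\quad D=2^{\varrho+1}+k,\quad h=D^r,\quad \Delta=Dkh,\quad K=h^{k-2}.$$

Choose a prime $q\in[33\Delta,66\Delta]$. Note that $K\Delta<h^k$.

Let $G$ be the $D$-dimensional space of forms of degree $D-1$ in $z_1,z_2$ over $\mathbb F_q$. Identify the variables of the formula with some of the coefficients of $f\in G$. The solutions are then described by $J\le2D$ conditions

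$$\psi_j(f)\in A_j,\qquad j=1,\dots,J, \tag{2}$$

with $\psi_j$ linear and $A_j\subset\mathbb F_q$. These say that each variable is $0$ or $1$, that the unused coefficients are $0$, and that each clause has one, two or three true literals. Put $\psi_0=0$.

**Quotients.** For $\omega\in\mathbb F_q$, let

$$\partial_\omega=\omega\,\frac{\partial}{\partial z_1}+\frac{\partial}{\partial z_2},\qquad \ell_\omega=z_1-\omega z_2 .$$

These operators commute, and $\partial_\omega(\ell_\omega^{d-i}z_2^i)=i\,\ell_\omega^{d-i}z_2^{i-1}$. Hence, for $b\le d<q$, the operator $\partial_\omega^b$ maps the forms of degree $d$ onto those of degree $d-b$. Its kernel consists of the multiples of $\ell_\omega^{d-b+1}$.

Consider multi-indices $a:\mathbb F_q\to\mathbb Z_{\ge0}$ with $|a|=\sum_\omega a(\omega)\le D-k$, and let $1_\omega$ be the unit multi-index at $\omega$. Define

$$\partial^a=\prod_\omega\partial_\omega^{a(\omega)},\qquad Z^j_a=\sum_\omega\big(\ker\partial_\omega^{a(\omega)}\cap\ker\psi_j\big)\subset G,\qquad G^j_a=G/Z^j_a . \tag{3}$$

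*The sum in (3) is direct.* To see this, let $\omega'\ne\omega$. In degree $d$, the kernel of $\partial_{\omega'}$ is spanned by $\ell_{\omega'}^d$, and $\partial_\omega^b\ell_{\omega'}^d\ne0$ for $b\le d$. So $\partial_{\omega'}$ is injective on $\ker\partial_\omega^b$ in every degree $d\ge b$, and it maps this kernel into the corresponding kernel in degree $d-1$. The product $\prod_{\omega'\ne\omega}\partial_{\omega'}^{a(\omega')}$ is therefore injective on the summand indexed by $\omega$. It annihilates all the other summands, which proves the claim.

Comparing dimensions now gives $Z_a^0=\ker\partial^a$. Also, $\psi_j$ is well defined on $G^j_a$.

**Lemma 9.** *Fix $j\in\{0,\dots,J\}$, a multi-index $a$, and $b\ge1$.*

*(i) Suppose that $|a|+3b\le D-k$, and let $Y_\omega$ be the kernel of $G^j_a\to G^j_{a+b1_\omega}$. Any three of these kernels, with distinct $\omega$, form a direct sum. The quotient of $G^j_a$ by the sum of two or three of them is obtained by adding the corresponding terms $b1_\omega$ to $a$.*

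*(ii) Suppose that $|a|+b\le D-k$, and let $S\subset G^j_a$ with $|S|\le K$. Call $(\alpha,\omega)\in S\times\mathbb F_q$ crowded if $\alpha$ has the same image in $G^j_{a+b1_\omega}$ as another point of $S$. At most $2\Delta|S|$ pairs are crowded.*

**PROOF.** Part (i) follows from the directness of (3) for the multi-index $a+b1_\omega+b1_{\omega'}+b1_{\omega''}$.

For (ii), directness also gives $Z^j_{a+b1_\omega}\cap Z^0_a=Z^j_a$. Let $f,f'$ represent distinct points of $S$ with the same image. Then $\partial^a(f-f')$ is nonzero and is annihilated by $\partial_\omega^b$. It is therefore divisible by $\ell_\omega^{D-|a|-b}$, and hence by $\ell_\omega^k$.

Apply Lemma 5 to the polynomials $(\partial^af)(z,1)$, where $f$ runs over representatives of $S$. We obtain sets $B(\alpha)$ of size at most $\Delta$. In each fibre over $G^j_{a+b1_\omega}$, all the points of $S$ but at most one have $\omega\in B(\alpha)$. The number of crowded pairs is thus at most $2\sum_\alpha|B(\alpha)|$. ∎

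A *measure* on a finite set is a real function on it, of any sign. Its *atoms* are the points where it is nonzero. Its *marginal* on a quotient is obtained by summing over cosets.

The following gluing argument combines the transitivity idea of Raz and Safra [16] with a greedy step like the one in expander decoding [19].

**Lemma 10.** *Let $|a|+3b\le D-k$. For each $\omega\in\mathbb F_q$, let $\mu_\omega$ be a measure on $G^j_{a+b1_\omega}$. Assume that $\mu_\omega$ and $\mu_{\omega'}$ have the same marginal on $G^j_{a+b1_\omega+b1_{\omega'}}$ whenever $\omega\ne\omega'$. Assume also that these measures have $T\le K$ atoms in total. Then they are the marginals of a measure on $G^j_a$ with at most $T$ atoms.*

**PROOF.** We argue by induction on $T$, the case $T=0$ being clear. View the atoms of $\mu_\omega$ as cosets of $Y_\omega$.

An *arrow* is a triple $(\omega,\alpha,\omega')$, where $\alpha$ is an atom of $\mu_\omega$ and $\omega'\ne\omega$. It is *lonely* if no other atom of $\mu_\omega$ equals $\alpha$ modulo $Y_\omega+Y_{\omega'}$. By Lemma 9(ii), at most $2\Delta T$ arrows are not lonely.

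For a lonely arrow, the common marginal is nonzero at the image of $\alpha$. Hence some atom $\alpha'$ of $\mu_{\omega'}$ has that image. If $(\omega',\alpha',\omega)$ is lonely too, we say that the two arrows are *matched*. In that case $\mu_\omega(\alpha)=\mu_{\omega'}(\alpha')$. An arrow that is not lonely arises in this way from at most one lonely arrow. So at most $4\Delta T$ arrows are unmatched.

A *flag* is a tuple $(\omega,\alpha,\omega',\omega'')$ made of an arrow and a third, distinct, element of $\mathbb F_q$. There are $T(q-1)(q-2)$ flags. On the flags whose arrow is matched, define the injective map

$$\tau(\omega,\alpha,\omega',\omega'')=(\omega',\alpha',\omega'',\omega).$$

Its third iterate is undefined on at most $12\Delta T(q-2)$ flags.

Next, count the flags for which another atom of $\mu_\omega$ equals $\alpha$ modulo $Y_\omega+Y_{\omega'}+Y_{\omega''}$. At most $2\Delta T(q-2)$ of them have an arrow that is not lonely. For the others, apply Lemma 9(ii) to the image of the atoms of $\mu_\omega$ modulo $Y_\omega+Y_{\omega'}$. This bounds their number by $2\Delta T(q-1)$.

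Call a flag *good* if $\tau^3$ is defined on it and it is not among those just counted. Since $q-2\ge32\Delta$, at least half of the flags are good.

Starting from a good flag, $\tau$ visits atoms $\alpha'$ of $\mu_{\omega'}$ and $\alpha''$ of $\mu_{\omega''}$. It then returns to an atom of $\mu_\omega$ that equals $\alpha$ modulo the sum of the three kernels. That atom must be $\alpha$. Thus $\alpha,\alpha',\alpha''$ intersect pairwise, and all three carry the value $\gamma=\mu_\omega(\alpha)$.

Choose an arrow that extends to at least $(q-2)/2$ good flags, and take a point $f\in\alpha\cap\alpha'$. By Lemma 9(i),

$$(Y_\omega+Y_{\omega''})\cap(Y_{\omega'}+Y_{\omega''})=Y_{\omega''},$$

so $f\in\alpha''$ for each of these flags. Therefore more than $q/2$ of the measures take the value $\gamma$ at the image of $f$.

Subtract from the family the marginals of the point mass $\gamma$ at $f$. This removes more than $q/2$ atoms and creates fewer than $q/2$. It also preserves the equality of the marginals. The induction hypothesis completes the proof. ∎

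**PROOF.** [Proof of Proposition 8] Consider the sequence

$$(b_1,\dots,b_H)=(2^{\varrho-1},2^{\varrho-1},2^{\varrho-2},2^{\varrho-2},\dots,1,1),$$

whose sum is $D-k-2$. A *node of depth $i$* is a multi-index $b_11_{\omega_1}+\dots+b_i1_{\omega_i}$. Its children are obtained by adding $b_{i+1}1_\omega$, for $\omega\in\mathbb F_q$. Different sequences that give the same multi-index define the same node. The nodes of depth $H$ are the *leaves*.

We use two properties of the sequence.

- (P1) Every node $a$ of depth $i<H$ satisfies $|a|+3b_{i+1}\le D-k$. Indeed, $b_{i+1}+\dots+b_H\ge3b_{i+1}-2$.
- (P2) For $i<H$, the number $b_i$ equals $b_{i+1}$ or $b_{i+1}+b_{i+2}$.

*The subspace.* A vector $v\in\mathbb R^I$ consists of one measure $v_{j,a}$ on $G^j_a$ for each $j\in\{1,\dots,J\}$ and each leaf $a$. We call these measures *tables*. The subspace $W$ is defined by the following equations.

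- (W1) For each $j$, each node $a$ of depth $H-1$ and all $\omega\ne\omega'$, the tables $v_{j,a+1_\omega}$ and $v_{j,a+1_{\omega'}}$ have the same marginal on $G^j_{a+1_\omega+1_{\omega'}}$.
- (W2) For each leaf $a$, the marginal of $v_{j,a}$ on $G^0_a$ does not depend on $j$.
- (W3) The table $v_{j,a}$ vanishes wherever $\psi_j\notin A_j$.

Let $\sigma(v)$ be the sum of the entries of one fixed table. For a solution $f$, let $c^f$ consist of the marginals of the unit mass at $f$. It belongs to $W$ and has a single entry $1$ in each table.

*Sparse measures are determined by the leaves.* Take a nonzero measure on $G^j_a$, with $a$ a node that is not a leaf, whose set of atoms $S$ has size at most $K$. Since $2\Delta|S|<q|S|$, Lemma 9(ii) gives a pair that is not crowded. The marginal at the corresponding child is nonzero. Iterating, we obtain for every node $a$:

> $(\ast)$ A measure on $G^j_a$ with at most $K$ atoms is zero if its marginals vanish at all the leaves descending from $a$.

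*Reconstruction.* Let $v\in W$ satisfy $2q^H\|v\|_0\le K$, and fix $j$. We claim that each node $a$ of depth $i$ carries a measure on $G^j_a$ with at most $q^{H-i}\|v\|_0$ atoms, whose marginals at the leaves descending from $a$ are the given tables.

This is clear for $i=H$. Assume it at depth $i+1$, and put $b=b_{i+1}$. By (P1) and Lemma 10, it is enough to check that the measures at two children $a+b1_\omega$ and $a+b1_{\omega'}$ have the same marginal at $a'=a+b1_\omega+b1_{\omega'}$.

For $i=H-1$, this is (W1). Otherwise (P2) shows that $a'$ is a node descending from both children. The difference of the two marginals has at most $K$ atoms and vanishes at all the leaves descending from $a'$. It is zero by $(\ast)$, which proves the claim.

At the root we obtain measures $\mu^1,\dots,\mu^J$ on $G$, each with at most $K/2$ atoms. By (W2), and by $(\ast)$ with $j=0$, they all equal one measure $\mu$. By (W3), the restriction of $\mu$ to $\{\psi_j\notin A_j\}$ has zero marginals on all the spaces $G^j_a$ with $a$ a leaf. This restriction is zero by $(\ast)$. Hence all the atoms of $\mu$ satisfy (2), and $v=\sum_f\mu(f)c^f$.

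*Sizes.* There are at most $q^H$ leaves. A leaf $a$ has at most $H$ nonzero entries, so $\dim G^j_a\le k+2+H$. For large $m$ we have $q\le D^{r+3}$. Put $M=D^{(r+3)^2H}$. Then

$$|I|\le2Dq^{k+2H+2}\le M,\qquad \|c^f\|_0\le2Dq^H\le M^{2/(r+3)},\qquad \frac{K}{2q^H}\ge D^{(r^2-2r-4)H}.$$

Choose $r$ so that $2/(r+3)\le\delta$ and $(r^2-2r-4)/(r+3)^2\ge1-\delta$. This gives (i) and (ii). Finally, $M=m^{O(\log m)}$, and the equations and a basis of $W$ can be computed in time polynomial in $M$. ∎

### 3.3 Generating data from an unknown model

We now turn $W$ into a source. Sparse random combinations of coordinates are a familiar way of producing noisy linear equations [5]. Here, however, every datum must fit some mode exactly. We therefore couple $s$ such combinations so that they can all fail only when the hidden support is hit at least $s$ times.

**PROOF.** [Proof of Theorem 7] Decreasing $\varepsilon$ if necessary, we assume that it is rational. Put $\delta=\varepsilon/(5s)$ and apply Proposition 8 to a formula. The construction below does not use the solutions of the formula. For its analysis, we assume that there is exactly one, and we write $c$ for the corresponding vector. Thus

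$$\|c\|_0\le M^\delta,\qquad \|v\|_0>M^{1-\delta}\quad\text{for all }v\in W\setminus\mathbb Rc. \tag{4}$$

Put $n=\lceil M^{1+\delta}\rceil$ and $L=2^{n^2}$. Let $\pi$ be a power of two in $[M^{-1+2\delta},2M^{-1+2\delta}]$. Then

$$\beta:=s\pi\|c\|_0=O(n^{-1+4\delta}).$$

*Step 1: the parameter vectors.* Let $d=\dim W$. As coordinates on $W$, choose $\sigma$ and $d-1$ of the entries $v_i$. For $V=(v^1,\dots,v^s)\in W^s$, put $\bar\sigma(V)=\sum_i\sigma(v^i)$. Let $\vartheta(V)\in\mathbb R^{n_0}$, with $n_0=sd-1$, list the coordinates of all the blocks except $\sigma(v^1)$. The pair $(\bar\sigma,\vartheta)$ is a coordinate system on $W^s$.

Let $c_i\in W^s$ have $c$ in block $i$ and zeros elsewhere. Then $\bar\sigma(c_i)=1$, and the vectors

$$\theta_i=(\vartheta(c_i),0,\dots,0)\in\{0,1\}^n$$

are distinct. Every linear functional $\Phi$ on $W^s$ can be written uniquely as $\Phi=y\,\bar\sigma-(x^0)^\top\vartheta$. If $x=(x^0,x^1)\in\mathbb R^n$ is any completion of $x^0$, then

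$$y-\theta_i^\top x=\Phi(c_i). \tag{5}$$

*Step 2: one datum.* Draw the following objects independently:

- a hint $\hat\lambda$ with law $(p_i)$;
- sets $F_1,\dots,F_s\subset I$, each containing each index independently with probability $\pi$;
- weights $g_{l,i}$ uniform on $\{s+1,\dots,s+L\}$;
- factors $\gamma_1,\dots,\gamma_s$ and the entries of $x^1$, all uniform on $\{1,\dots,L\}$.

For $l=1,\dots,s$, define a functional on $W$ by

$$\rho_l(v)=\sum_{i\in F_l}g_{l,i}v_i+\sum_{l'<l}\ \sum_{i\in F_{l'}}v_i-(l-1)\,\sigma(v). \tag{6}$$

Put $\Phi(V)=\sum_l\gamma_l\,\rho_l(v^{\hat\lambda+l-1})$, with block indices taken modulo $s$. Output $\hat\lambda$ and the corresponding pair $(x,y)$. This takes time polynomial in $n$, up to an exponentially small error in sampling $\hat\lambda$, which we ignore.

*Step 3: the datum fits a mode.* Let $\chi_l$ be the number of indices of $F_l$ in the support of $c$, and let $\chi=\sum_l\chi_l$. Since $\chi$ is binomial with mean $\beta$,

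$$\Pr[\chi\ge j]\le\beta^j\qquad(j\ge1).$$

The vector $c$ has entries $0$ and $1$, and the weights exceed $s$. So (6) gives

$$\rho_l(c)=0\iff \chi_l=0\ \text{ and }\ \chi_1+\dots+\chi_{l-1}=l-1. \tag{7}$$

Let $E$ be the event $\chi<s$. On $E$ there is a least $l\le s$ with $\chi_1+\dots+\chi_l<l$. By minimality, $\chi_1+\dots+\chi_{l-1}\ge l-1$, so this $l$ satisfies (7). By (5), the datum fits the mode $\lambda=\hat\lambda+l-1$.

*We define the source as the law of the output, together with $\lambda$, conditioned on $E$.* The hint is independent of $E$. It is correct when $\chi=0$, so its error probability is at most $\beta$. This proves properties 2 and 3 of the theorem for large $n$.

Call the datum *ambiguous* if two indices $l$ satisfy (7). The indices $1$ and $2$ cannot both do so, hence there is no ambiguity when $s=2$. An index $l\ge3$ requires $\chi\ge2$. So ambiguity has probability at most $\beta^2$, also conditionally on $E$.

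*Step 4: the source is generic.* Let $P$ be a nonzero form of degree $s$ in $x$. Expand it in monomials of $x^1$, and let $P^0(x^0)$ be a nonzero coefficient. When $P^0(x^0)\ne0$, the probability that $P(x)=0$ is at most $s/L$. It remains to treat $P^0$.

Condition on $\hat\lambda$, on the intersections of the $F_l$ with the support of $c$, and on the weights at that support. These determine all the numbers $\rho_l(c)$. Suppose that $E$ holds and that exactly one of these numbers, $\rho_{l^*}(c)$, is zero.

Then $\Phi$ lies in the hyperplane $\{\Phi:\Phi(c_\lambda)=0\}$. Since $\bar\sigma(c_\lambda)=1$, the map $\Phi\mapsto x^0$ is an isomorphism on this hyperplane. Write $W=\mathbb Rc\oplus W_0$ with $W_0=\ker\sigma$. Another system of linear coordinates on the hyperplane is given by

$$\big(\gamma_l\rho_l(c)\big)_{l\ne l^*}\qquad\text{and}\qquad \xi=\big(\gamma_l\rho_l|_{W_0}\big)_{l=1}^s\in(W_0^s)^* .$$

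In these coordinates, $P^0$ is a nonzero polynomial of degree at most $s$.

The coordinates of the first group are independent, and each is uniform on $L$ values. Except with probability $s/L$, substituting them leaves a nonzero polynomial in $\xi$. Condition now on all the $\gamma_l$.

Regard $W_0^s$ as a space of vectors indexed by the pairs $(l,i)$ with $i$ outside the support of $c$. By (4), its nonzero vectors have at least $M^{1-\delta}/2$ nonzero entries. By (6), $\xi$ has the form required in Lemma 4, with coefficients $\gamma_lg_{l,i}$. The source is therefore $\eta$-generic with

$$\eta\le\beta^2+s\exp\!\big(-M^\delta/(2s)\big)+3s/L=O(n^{-2+8\delta}). \tag{8}$$

Since $8\delta<\varepsilon$, property 1 holds for large $n$. For $s=2$ the term $\beta^2$ is absent, and $\eta\le\exp(-n^{\delta/2})$ for large $n$.

*Step 5: the reduction.* Generate $N=\lfloor n^{s-\varepsilon}\rfloor$ independent data by Step 2. The probability that $E$ fails for one of them is at most

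$$N\beta^s=O(n^{-\varepsilon+4s\delta})=O(n^{-\varepsilon/5}).$$

Conditionally on no failure, they are independent data from the source.

Run the assumed algorithm, stopping it at its time bound, and round its output to a vector of integers. Let $V\in W^s$ be the point with $\bar\sigma(V)=1$ whose coordinates $\vartheta(V)$ are the first $n_0$ rounded entries. Accept if some block of $V$ is nonzero and has at most $M^{1-\delta}$ nonzero entries. If $\sigma$ vanishes on $W$, reject at the outset.

A formula with exactly one solution is accepted with probability at least $1/2-o(1)$, because $V$ is then one of the $c_i$. An unsatisfiable formula is never accepted, by Proposition 8(ii). The running time is quasi-polynomial in $m$. Combining this procedure with the Valiant–Vazirani map and repeating it places 3-SAT in RQP. ∎

**Remark 11 (Scope).** Theorem 7 is a worst-case statement over generic sources. The hard systems have $x(t)=u(t-1)$ with $n$ inputs, their mode is correlated with the input, and their numerical conditioning is not controlled. The theorem therefore does not conflict with the Gaussian results [6,8], and it gives no bound for single-input systems. The reduction takes quasi-polynomial time, so we do not claim NP-hardness under polynomial-time reductions.

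## 4 Applications

### 4.1 Sparse optimization on data in general position

The strongest form of the genericity condition of [2] is $\nu_n(X)=n$. Under it, a vector other than the PVs fits at most $s(n-1)$ data. The next result shows that it is hard to exceed this count, even when each PV fits a constant fraction of a much longer record.

**Corollary 12.** *Fix $s$, $\varepsilon$ and $p_1,\dots,p_s$ as in Theorem 7. Consider records of length $N=\lfloor n^{\min(s,3)-\varepsilon}\rfloor$ generated by (1), with $\nu_n(X)=n$ and $N_i\ge(1-\varepsilon)p_iN$ for all $i$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, no randomized quasi-polynomial time algorithm finds, with probability at least $1/2$ on every such record, a vector that fits more than $s(n-1)$ data.*

**PROOF.** Use the source constructed above. The bounds on the $N_i$ hold with probability tending to one.

We check that the data are in general position with probability tending to one. By (8), $N\eta/n\to0$. Also $n_0\le sM=o(n/\log n)$. Apply Lemma 3 in $\mathbb R^{n_0}$ with $j=n-n_0$. It shows that, with probability tending to one, any $n$ of the vectors $x^0(t)$ span $\mathbb R^{n_0}$.

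The determinant of any $n$ regressors is then a nonzero polynomial, of degree at most $n$, in the entries of the $x^1(t)$. By Schwartz–Zippel, the probability that one of these determinants vanishes is at most $nN^n/L$, which tends to zero.

A vector that fits more than $s(n-1)$ data fits $n$ data of one mode, so it is a PV. Step 5 of the previous proof now applies. ∎

Take for example $s=2$, $p_1=0.99$ and small $\varepsilon$. No datum of the hard records fits both modes, each mode has of the order of $n^{2-\varepsilon}$ data, and one mode is dominant. The hypotheses of both Lemma 7 and Theorem 8 of [2] then hold with a wide margin. Unless NP ⊆ RQP, no efficient relaxation can be exact under these hypotheses alone. Some further condition on the data, such as the coherence condition of [2], is needed.

### 4.2 Approximate knowledge of the discrete state

The reweighting scheme in [2] is motivated by the observation that even an approximate switching sequence would help to isolate a mode. Theorem 7 shows that, on generic sources, an error rate of $n^{-1+\varepsilon}$ is too large to lower the sample exponent. Random sampling in the manner of [9] shows that this rate is nearly the exact boundary.

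**Proposition 13.** *Under the hypotheses of Theorem 6, suppose that hints are given with $\Pr[\hat\lambda\ne\lambda]\le(\log n)/n$. For large $n$, all the PVs can then be computed in randomized polynomial time from $O(n)$ data, with probability at least $0.9$.*

**PROOF.** Take $N=\lceil Cn\rceil$. By Markov's inequality and Theorem 6(a), with probability at least $0.94$ only $O(\log n)$ hints are wrong and $N_i\ge4\nu_n(X)$ for all $i$.

Keep each datum independently with probability $1/2$. With probability $n^{-O(1)}$, all the data with wrong hints are discarded and at least $\nu_n(X)$ data of each mode remain. Solving one linear system for each value of the hint then gives the PVs.

By Theorem 6(a), a correct answer is recognized by the fact that it fits the whole record. Polynomially many trials therefore suffice. ∎

## 5 Conclusion

For noise-free generic sources with $s$ modes of probability bounded below, $O(n)$ data determine a switched linear model. Unless NP ⊆ RQP, computing it efficiently on every such source requires more than $n^{s-\varepsilon}$ data for each $\varepsilon>0$. The algebraic method attains $O(n^s)$, so its exponent reflects the problem itself. Guarantees for methods that use fewer data must rest on properties beyond genericity.

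Three questions remain open: whether the exponent $s$ persists under exact general position for $s\ge4$, whether it persists for single-input ARX regressors, and whether it persists when the switching is independent of the input.

## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54:317–331, 1997.

[2] L. Bako. Identification of switched linear systems via sparse optimization. *Automatica*, 47:668–677, 2011.

[3] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

[4] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. In *FOCS*, 2025.

[5] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, and D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. In *EUROCRYPT*, 2019.

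[6] Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[7] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[8] I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In *FOCS*, 2020.

[9] M. A. Fischler and R. C. Bolles. Random sample consensus. *Communications of the ACM*, 24:381–395, 1981.

[10] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

[11] I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. In *APPROX/RANDOM*, 2022.

[12] S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497.

[13] F. Lauer. On the complexity of switching linear regression. *Automatica*, 74:80–83, 2016.

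[14] Y. Ma and R. Vidal. Identification of deterministic switched ARX systems via identification of algebraic varieties. In *Hybrid Systems: Computation and Control*, pages 449–465, 2005.

[15] B. Mu, T. Chen, C. Cheng, and E.-W. Bai. Identification of switched linear systems: persistence of excitation and numerical algorithms. arXiv:2112.02802.

[16] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

[17] Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. Preprint, arXiv:2612.12869.

[18] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27:701–717, 1980.

[19] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

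[21] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In *IEEE Conference on Decision and Control*, pages 167–172, 2003.

[22] X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. In *ICML*, 2014.
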